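# A NOTE ON CYCLIC MONOTONICITY OF FINITE ORDER AND POINTWISE REGULARITY

Claude

*Autonomous unpublished manuscript*

The subdifferential of a continuous convex function on Hilbert space satisfies a pointwise Lipschitz condition on a dense set. We determine how much of this survives when cyclic monotonicity is assumed only for cycles of $n$ points. In infinite dimensional Hilbert space, the critical Hölder exponent that can be guaranteed at some interior point of the domain lies between $1-C/n$ and $1-c/n$, with absolute constants $c,C>0$. The same law holds in infinite dimensional $L_p$, $1<p<\infty$, with $\min(p-1,1)$ in place of $1$ and constants depending on $p$.

Two consequences concern arbitrary Banach spaces. On every infinite dimensional one, and for every $n$, there is a continuous $n$-cyclically monotone mapping which is nowhere Gâteaux differentiable. On the other hand, as $n$ increases the critical exponent always converges to $p(X)-1$, where $p(X)$ is the supremum of the powers of smoothness of equivalent norms.

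## 1. Preliminaries.

Let $X$ be a real Banach space, and let $B(x,r)$ denote a closed ball. A relation $T\subset X\times X^*$ is *$n$-monotone* ($n$-cyclically monotone), $n\ge2$, if

$$\sum_{a=1}^n x_a^*(x_a-x_{a+1})\ge0\qquad\text{whenever } x_a^*\in T(x_a),\ x_{n+1}=x_1. \tag{1}$$

Points may be repeated, so (1) then holds for shorter cycles too. The case $n=2$ is ordinary monotonicity. By Rockafellar's theorem [14], the relations which satisfy (1) for all $n$ are the subsets of subdifferentials. The intermediate classes are distinct and were studied in [1], [2].

Property (1) is preserved by sums, positive multiples, translations, products, averages, pointwise limits, and passage from $T$ to $U^*TU$ for bounded linear $U$. If $T$ is 3-monotone, and $x^*\in T(x)$, $u^*\in T(x+u)$, $v^*\in T(x+v)$, then

$$(u^*-x^*)(v)\le (u^*-x^*)(u)+(v^*-x^*)(v). \tag{2}$$

A monotone relation is locally bounded at interior points of its domain [13]. A continuous monotone mapping defined on all of $X$ is maximal monotone.

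Let $0<\alpha\le1$. We call $T$ *$\alpha$-Hölder at* $x\in\operatorname{int}\operatorname{dom}T$ if there are $x^*\in T(x)$ and $C$ such that

$$\|y^*-x^*\|\le C\|y-x\|^\alpha\qquad\text{for all } y \text{ near } x \text{ and all } y^*\in T(y).$$

The *critical exponent* $\alpha_n(X)$ is the supremum of those $\alpha\in(0,1]$ such that every $n$-monotone relation whose domain has interior is $\alpha$-Hölder at some point. It is $0$ if there is no such $\alpha$. By restricting relations to balls, one sees that asking for a dense set of such points in $\operatorname{int}\operatorname{dom}T$ gives the same number.

Fix $1<p\le2$. A function $\psi:X\to\mathbb R$ is *$M$-smooth* if for each $y$ there is $\ell\in X^*$ with

$$\psi(y+h)\le\psi(y)+\ell(h)+M\|h\|^p\qquad(h\in X).$$

The space is *$p$-smooth with constant $K$* if $\|\cdot\|^p$ is $K$-smooth. Necessarily $K\ge1$. Such a $K$ exists exactly when the modulus of smoothness is of power type $p$ [16]. Hilbert space is 2-smooth with $K=1$, and $L_p$ is $\min(p,2)$-smooth. We write $p(X)$ for the supremum of those $p$ for which $X$ has an equivalent $p$-smooth norm, with $p(X)=1$ if there is none. Then $p(X)>1$ exactly when $X$ is superreflexive [12].

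## 2. The main results.

Much of the regularity of subdifferentials comes from monotonicity alone. In finite dimensions a monotone mapping is differentiable almost everywhere in the interior of its domain (Mignot [11]). In an Asplund space a monotone relation is single-valued and continuous at a generic interior point (Kenderov [9]).

The classical results which supply a *rate* in infinite dimensions use the convex function itself. This is true of the $\sqrt\varepsilon$ estimates from which Borwein [3] derives the maximality of $\partial f$. It is also true of the theorems of Fabian [8] and of Borwein and Preiss [5], by which $\partial f$ is $(p-1)$-Hölder at a dense set of points when $f$ is continuous and convex on a $p$-smooth space. Recently Wang [15] has obtained a dense set of points of second order Gâteaux differentiability in separable Hilbert space, settling a problem from [4].

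We ask what cycles of bounded length can achieve. The starting point is that an $n$-monotone relation consists, on each ball, of $\varepsilon$-subgradients of a function, with a relative error of order $1/n$.

If $T$ is monotone and $[a,b]\subset\operatorname{dom}T$, choose $z_s^*\in T(a+s(b-a))$ and put

$$I(a,b)=\int_0^1 z_s^*(b-a)\,ds .$$

The integrand is nondecreasing, and two choices give the same integrand off a countable set. Thus $I$ is well defined, antisymmetric and additive along lines. Also $a^*(b-a)\le I(a,b)$ for $a^*\in T(a)$.

**PROPOSITION 1.** *Let $T$ be $n$-monotone, $n\ge3$, and let $m=\lfloor n/3\rfloor$.*

(i) *If $a,b,c$ lie in a convex set $C\subset\operatorname{dom}T$ with $\operatorname{diam}T(C)\le\delta$, then*

$$I(a,b)+I(b,c)+I(c,a)\le\frac{\delta}{m}\big(\|a-b\|+\|b-c\|+\|c-a\|\big). \tag{3}$$

(ii) *If $B(x,r)\subset\operatorname{dom}T$, $\ell\in X^*$, and $I(x,y)\le\ell(y-x)+\varepsilon$ for all $y\in B(x,r)$, then*

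$$\operatorname{diam}T(B(x,r/2))\le16\varepsilon/r .$$

*Proof.* (i) Divide each side of the triangle into $m$ equal parts. Since the integrand is nondecreasing, the left Riemann sum for $I(a,b)$ is at least $I(a,b)-\delta\|b-a\|/m$, and similarly for the other sides. By (1), applied to the $3m$ division points, the three Riemann sums have a nonpositive total.

(ii) Subtracting $\ell$ from $T$, assume $\ell=0$. Fix $x^*\in T(x)$. Since $x^*(y-x)\le I(x,y)\le\varepsilon$, we have $\|x^*\|\le\varepsilon/r$. If $\|v\|\le r/2$ and $v^*\in T(x+v)$, then

$$x^*(v)+v^*(v)\le I(x,x+2v)\le\varepsilon,$$

so $(v^*-x^*)(v)\le2\varepsilon$. Now (2) gives $(u^*-x^*)(v)\le4\varepsilon$ for $\|u\|,\|v\|\le r/2$. Hence $\|u^*-x^*\|\le8\varepsilon/r$. □

**THEOREM 1.** *Let $X$ be $p$-smooth with constant $K$, and suppose that*

$$\alpha=p-1-\frac{2^{15}K}{n}>0 .$$

*Let $T$ be $n$-monotone, with $B(x_0,r)\subset\operatorname{dom}T$ and $\operatorname{diam}T(B(x_0,r))\le\delta$, where $r,\delta>0$. Then there are $x\in B(x_0,r/2)$ and $x^*\in T(x)$ such that*

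$$\|y^*-x^*\|\le n\delta\left(\frac{\|y-x\|}{r}\right)^{\alpha}\qquad(y\in B(x_0,r),\ y^*\in T(y)). \tag{4}$$

*Proof.* We have $n>2^{15}$, so $m=\lfloor n/3\rfloor\ge n/4>2^{13}$. Set

$$\eta=\frac{2^9}{m}<\frac1{16},\qquad r_k=4^{-k}r,\qquad M_k=(1+16\eta K)^k\frac{\delta}{\eta r^{p-1}} .$$

Since $16\eta\le2^{15}/n$ and $1+t\le4^t$ for $t\ge0$,

$$M_kr_k^{p-1}\le(\delta/\eta)\,4^{-k\alpha}. \tag{5}$$

We construct points $x_k$, and $M_k$-smooth functions $\psi_k$ with $\psi_k(x_k)=0$, such that

$$B(x_{k+1},r_{k+1})\subset B(x_k,r_k/2), \tag{6}$$

$$I(x_k,y)\le\psi_k(y)+\eta M_kr_k^p\qquad(y\in B(x_k,r_k)). \tag{7}$$

After subtracting an element of $T(x_0)$ from $T$, we may start with $\psi_0=0$.

Suppose (7) holds for $k$. Smoothness of $\psi_k$ at $x_k$ allows us to apply Proposition 1(ii) with $\varepsilon=(1+\eta)M_kr_k^p$. Therefore

$$\operatorname{diam}T(B(x_k,r_k/2))\le17M_kr_k^{p-1}. \tag{8}$$

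Put $\psi=\psi_k+16\eta M_k\|\cdot-x_k\|^p$, and consider $\Phi=I(x_k,\cdot)-\psi$ on $B(x_k,r_k)$. It is bounded above, and $\Phi(x_k)=0$. Choose $x_{k+1}$ in this ball with

$$\Phi(x_{k+1})\ge0,\qquad \Phi(x_{k+1})\ge\sup\Phi-15M_kr_k^p/m .$$

The first inequality and (7) give $\|x_{k+1}-x_k\|^p\le r_k^p/16$. As $p\le2$, this implies $\|x_{k+1}-x_k\|\le r_k/4$, and (6) follows.

The function $\psi_{k+1}=\psi-\psi(x_{k+1})$ is $M_{k+1}$-smooth. For $y\in B(x_{k+1},r_{k+1})$, the triangle $x_k,x_{k+1},y$ lies in $B(x_k,r_k/2)$ and has perimeter at most $r_k$. By (3) and (8),

$$\begin{aligned}
I(x_{k+1},y)&\le I(x_k,y)-I(x_k,x_{k+1})+17M_kr_k^p/m\\
&=\psi_{k+1}(y)+\Phi(y)-\Phi(x_{k+1})+17M_kr_k^p/m\\
&\le\psi_{k+1}(y)+32M_kr_k^p/m .
\end{aligned}$$

The last term equals $\eta M_kr_k^p/16$, which is at most $\eta M_{k+1}r_{k+1}^p$. This completes the induction.

Let $x$ be the common point of the nested balls. Since $x\in B(x_{k+1},r_{k+1}/2)$, (6) gives $B(x,r_k/8)\subset B(x_k,r_k/2)$. Thus (5) and (8) yield

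$$\operatorname{diam}T(B(x,r_k/8))\le17(\delta/\eta)4^{-k\alpha}.$$

In particular $T(x)$ is a single point $x^*$. If $r_k/32<\|y-x\|\le r_k/8$, we obtain (4) because $17\cdot32/\eta\le n$. If $\|y-x\|>r/8$, then (4) follows from $\|y^*-x^*\|\le\delta$. □

**REMARK.** The iteration is modelled on that of Borwein and Preiss [5]. Because they work with one fixed function, their penalties can be made summable. Here the function $I(x_k,\cdot)$ changes with the base point, and each change is paid for by a penalty of relative size $1/n$. The next two theorems show that a loss of this order does occur.

The first example rests on a $3\times3$ matrix which shrinks the cube and yet dominates, in the sense of (1), a multiple $\lambda>1$ of an orthogonal projection. No symmetric matrix can do this, since its eigenvalues would be less than $1$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. Fix $n\ge2$, and put

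$$\sigma=\frac1{80n},\qquad\lambda=1+\frac\sigma{64},\qquad e=\frac{(1,3,9)}{\sqrt{91}},$$

$$G=\begin{pmatrix}-12&9&-3\\0&-1&1\\0&0&0\end{pmatrix},\qquad A=\Big(1-\frac\sigma{32}\Big)\mathrm{Id}+\sigma G .$$

**PROPOSITION 2.** *For $|x|_\infty\le1$,*

$$|Ax|_\infty\le1-\frac\sigma{32},\qquad |Ax-x|_\infty\le\Big(24+\frac1{32}\Big)\sigma . \tag{9}$$

*Moreover, $L=A-\lambda ee^{\mathsf T}$ is $n$-monotone.*

*Proof.* The bounds (9) are read off from the absolute row sums. Direct calculation gives

$$Ge=G^{\mathsf T}e=\frac{(-12,6,0)}{\sqrt{91}},\qquad\langle Ge,e\rangle=\frac6{91}>\frac1{16},\qquad|Ge|^2<2 .$$

Also $\|G-\mathrm{Id}/32\|<16$ and $\|G-G^{\mathsf T}\|=\sqrt{91}<10$. For $d=se+w$ with $w\perp e$ we therefore have

$$\langle Ld,d\rangle\ge|w|^2+\sigma\Big(\frac{s^2}{64}-2\sqrt2\,|s||w|-16|w|^2\Big)\ge(1-144\sigma)|w|^2 .$$

The skew part $Z$ of $L$ satisfies $Ze=0$ and $\|Z\|\le5\sigma$. Given a cycle, let $d_a=x_{a+1}-x_a$, and let $w_a$ be the component of $d_a$ orthogonal to $e$. Since $\sum d_a=0$,

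$$\begin{aligned}
\sum_a\langle Lx_a,x_a-x_{a+1}\rangle&=\frac12\sum_a\langle Ld_a,d_a\rangle-\sum_{b<a}\langle Zw_b,w_a\rangle\\
&\ge\frac12(1-144\sigma-5n\sigma)\sum_a|w_a|^2\ge0. \qquad\square
\end{aligned}$$

We now multiply the gain $\lambda$ by itself, alternating the use of $A$ with reflection in the faces of a cube. Such reflections are a familiar device for optimal transport maps. Put $\rho=2^{-11}$ and $s_k=\rho^k\sigma/32$.

**PROPOSITION 3.** *For each $k\ge0$ there is a continuous $n$-monotone mapping $T_k$ of $\mathbb R^{3^k}$ into itself with the following properties.*

(i) *$|T_kx-x|_\infty\le25\sigma$ for all $x$.*

(ii) *Every open ball of radius $(k+1)s_k$ contains points $y,z$ with*

$$\langle T_ky-T_kz,\,y-z\rangle>\lambda^ks_k^2 .$$

*Proof.* Take $T_0$ to be the identity. Given $T_k$, let $d=3^k$ and regard $\mathbb R^{3d}$ as $(\mathbb R^3)^d$. Let $A$ and $L$ act on each factor. Define $N:\mathbb R^{3d}\to\mathbb R^d$ by $(Nx)_j=\langle e,x_j\rangle$, so that $NN^{\mathsf T}=\mathrm{Id}$. On $Q=[-1,1]^{3d}$ set

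$$Sx=Lx+\lambda\rho N^{\mathsf T}T_k(Nx/\rho)=Ax+\lambda\rho N^{\mathsf T}(T_k-\mathrm{Id})(Nx/\rho). \tag{10}$$

The first expression shows that $S$ is $n$-monotone. Since $25\lambda\rho<1/64$, the second expression and (9) give

$$|Sx|_\infty\le1-\sigma/64,\qquad|Sx-x|_\infty\le25\sigma . \tag{11}$$

Let $\Gamma$ be the group generated by the reflections in the faces of $Q$. Off the hyperplanes on which some coordinate is an odd integer, define

$$R(\omega x)=\omega(Sx)\qquad(x\in\operatorname{int}Q,\ \omega\in\Gamma).$$

We claim that $R$ is $n$-monotone. For any cycle,

$$2\sum_a\langle Ry_a,y_a-y_{a+1}\rangle=\sum_a\big(|Ry_a-y_{a+1}|^2-|Ry_a-y_a|^2\big). \tag{12}$$

Write $y_a=\omega_ax_a$ with $x_a\in\operatorname{int}Q$. Then $|Ry_a-y_a|=|Sx_a-x_a|$. The folding map $\omega x\mapsto x$ of $\mathbb R^{3d}$ onto $Q$ is nonexpansive, and $Sx_a\in Q$ by (11). Hence $|Ry_a-y_{a+1}|\ge|Sx_a-x_{a+1}|$. So (12) is at least the corresponding sum for $S$, and the claim follows.

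Next we check (ii), at level $k+1$, for $R$. Write $s=s_{k+1}=\rho s_k$. By symmetry we may suppose that the centre $x$ of the ball lies in $Q$.

Suppose first that $\operatorname{dist}(x,\partial Q)\ge(k+1)s$. Take points $y',z'$ supplied by (ii) for $T_k$ and the centre $Nx/\rho$. Put

$$y=x+N^{\mathsf T}(\rho y'-Nx),\qquad z=x+N^{\mathsf T}(\rho z'-Nx).$$

These points are at distance less than $(k+1)s$ from $x$, so they lie in $\operatorname{int}Q$. By (10) and the monotonicity of $L$,

$$\langle Ry-Rz,y-z\rangle\ge\lambda\rho^2\langle T_ky'-T_kz',y'-z'\rangle>\lambda^{k+1}s^2 .$$

Otherwise some face of $Q$ contains a point $x'$ with $|x-x'|<(k+1)s$. Choose $y\in\operatorname{int}Q$ at distance $s/2$ from that face, with $|y-x'|<s$. Let $z$ be its mirror image in the face. Both points are at distance less than $(k+2)s$ from $x$. The points $Ry$ and $Rz$ are also mirror images, so (11) gives

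$$\langle Ry-Rz,y-z\rangle\ge\sigma s/32>\lambda^{k+1}s^2,$$

where the last inequality holds because $\lambda\rho<1$.

It remains to make $R$ continuous. The map $R-\mathrm{Id}$ has period $4$ in each coordinate. By compactness, finitely many of the pairs $y,z$ just found, with their translates by periods, serve for all centres. Each of these points is a point of continuity of $R$. Let $T_{k+1}$ be the convolution of $R$ with a smooth even probability density of small support. It is continuous and $n$-monotone, and it satisfies (i) by (11). If the support is small enough, the finitely many strict inequalities persist, and (ii) holds. □

**THEOREM 2.** *Let $X$ be any infinite dimensional Banach space and let $n\ge2$. There is a continuous $n$-monotone mapping $T:X\to X^*$ which is not $\alpha$-Hölder at any point for*

$$\alpha=1-\frac{2^{-16}}n .$$

*Proof.* By Dvoretzky's theorem [7] there are linear maps $V_k:\mathbb R^{3^k}\to X^*$ with $|u|/2\le\|V_ku\|\le|u|$. Define $U_k:X\to\mathbb R^{3^k}$ by $\langle U_kx,u\rangle=(V_ku)(x)$. Then $U_k^*=V_k$ and $\|U_k\|\le1$. The image of the open unit ball under $U_k$ contains the open ball of radius $1/2$. Set

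$$Tx=\sum_{k\ge1}k^{-2}\,2^{-k}\,V_kT_k(2^kU_kx).$$

By Proposition 3(i), the $k$th term has norm at most $k^{-2}(\|x\|+1)$. Thus $T$ is continuous and $n$-monotone.

Fix $x$ and put $R_k=2(k+1)2^{-k}s_k$. Apply Proposition 3(ii) at the centre $2^kU_kx$, and lift the two points obtained to points $y,z\in B(x,R_k)$. Since every term of the series is monotone,

$$(Ty-Tz)(y-z)\ge k^{-2}4^{-k}\lambda^ks_k^2=\frac{\lambda^kR_k^2}{4k^2(k+1)^2}.$$

If $T$ were $\alpha$-Hölder at $x$, the left side would be $O(R_k^{1+\alpha})$. As $R_k\ge s_02^{-12k}$, this would force $\log\lambda\le12(1-\alpha)\log2$. But

$$\log\lambda\ge\frac1{5121n}>\frac{12\log2}{2^{16}n}. \qquad\square$$

For $p<2$ we need a loss below the exponent $p-1$, and this calls for a different construction. We weight the duality mapping by a negative power of the remaining mass, as in Dini's theorem on the tails of a convergent series.

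**THEOREM 3.** *Let $1<p\le2$ and $n\ge2$, and let $X$ have a quotient isomorphic to $\ell_p$. There is a continuous $n$-monotone mapping $T:X\to X^*$ which is not $\alpha$-Hölder at any point for any*

$$\alpha>(p-1)\Big(1-\frac1{64n}\Big).$$

*Proof.* Put $q=p/(p-1)$, $\gamma=1/(64qn)$ and $J(s)=|s|^{p-1}\operatorname{sgn}s$. For $x\in L_p(0,\infty)$ define

$$t_x(u)=\int_u^\infty|x|^p,\qquad (Hx)(u)=t_x(u)^{-\gamma}J(x(u)),$$

with $Hx=0$ where $t_x=0$. Then

$$\int_u^\infty|Hx|^q=\frac{t_x(u)^{1-\gamma q}}{1-\gamma q}. \tag{13}$$

If $x_j\to x$ in $L_p$, then $t_{x_j}\to t_x$ uniformly. So $Hx_j\to Hx$ in $L_q(0,u)$ whenever $t_x(u)>0$, while (13) controls the tails. Hence $H:L_p\to L_q$ is continuous.

We show that $H$ is $n$-monotone. By density, it suffices to consider a cycle of bounded functions $x_a$, all equal to $e^{-u}$ for large $u$. Introduce

$$t_a=t_{x_a},\qquad\tau=\frac1n\sum_at_a,\qquad\nu=\tau^{-\gamma},\qquad z_a=\frac{t_a}\tau\in(0,n],$$

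$$y_a=|x_a|^{p/2},\qquad Y^2=\frac1n\sum_ay_a^2=-\tau',\qquad D^2=\sum_a(y_a-y_{a+1})^2,$$

with $Y,D\ge0$. For large $u$ we have $z_a=1$ and $D=0$. Let $\theta(z)=2z^{-\gamma}-1$, which is positive on $(0,n]$. Twice the sum in (1) equals

$$\int\nu\sum_a\big(1+\theta(z_a)\big)J(x_a)(x_a-x_{a+1}). \tag{14}$$

For $b,c\ge0$, the weighted arithmetic-geometric mean inequality gives

$$b^{1/q}c^{1/p}\le\frac2q\sqrt{bc}+\Big(1-\frac2q\Big)c .$$

This is the refinement of Young's inequality in [10]. It implies

$$\sum_aJ(x_a)(x_a-x_{a+1})\ge D^2/q .$$

The ordinary Young inequality gives

$$\sum_a\theta(z_a)J(x_a)(x_a-x_{a+1})\ge-\sum_a\varphi(z_a)y_a^2,\qquad\varphi=\frac{\theta^q}q-\theta+\frac1p .$$

So (14) is nonnegative provided that

$$\sum_a\int\nu\,\varphi(z_a)y_a^2\le\frac1q\int\nu D^2 . \tag{15}$$

Taylor's formula gives $\varphi\le(q/2)(\theta-1)^2\max(1,\theta)^{q-2}$. For $1\le z\le n$ we have $0\le1-\theta\le2\gamma(z-1)$. For $z<1$ we have

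$$\theta^{q-2}\le z^{-2\gamma q}\le z^{-1/4},\qquad0\le\theta-1\le16\gamma(z^{-1/8}-1)\le16\gamma z^{-1/8}(1-z).$$

Consequently

$$\varphi(z)\le128q\gamma^2\big(\chi(z)+(z-1)_+^2\big),\qquad\text{where }\chi(z)=z^{-1/2}(1-z)_+^2 . \tag{16}$$

An integration by parts removes the singularity of $\chi$. Let $g(z)=\int_z^\infty\chi$, so that $0\le g(z)\le2(1-z)_+^2$. The function $\tau^{1-\gamma}g(z_a)$ is nonnegative and vanishes for large $u$. Its derivative is

$$\nu\big[\chi(z_a)y_a^2-z_a\chi(z_a)Y^2-(1-\gamma)g(z_a)Y^2\big],$$

and must therefore have nonpositive integral. Thus

$$\int\nu\,\chi(z_a)y_a^2\le3\int\nu\,(1-z_a)^2Y^2 . \tag{17}$$

Put $F(u)=\int_u^\infty DY$. By the Cauchy-Schwarz inequality,

$$|t_a-\tau|\le\frac12\sum_b|t_b-t_{b+1}|\le\frac12\int_u^\infty\sum_b|y_b-y_{b+1}|(y_b+y_{b+1})\le\sqrt n\,F. \tag{18}$$

Let $W=\int\nu(F/\tau)^2Y^2$. As in the usual proof of Hardy's inequality, the derivative of $F^2\tau^{-1-\gamma}$ has nonpositive integral. This gives

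$$(1+\gamma)W\le2\int\nu\,(F/\tau)YD\le2W^{1/2}\Big(\int\nu D^2\Big)^{1/2},$$

so $W\le4\int\nu D^2$. By (16), (17) and (18), the left side of (15) is at most

$$128q\gamma^2\cdot4n^2W\le2048\,q\gamma^2n^2\int\nu D^2=\frac1{2q}\int\nu D^2 .$$

Hence $H$ is $n$-monotone.

Let $E$ embed $\ell_p$ in $L_p(0,\infty)$ as the functions constant on each interval $[i-1,i)$, and let $S=E^*HE$. Fix $x\in\ell_p$ and $r>0$, and let $y=x+re_i$, where $e_i$ is the $i$th unit vector. For large $i$,

$$(Sy)_i\ge y_i^{\,p-1}\Big(y_i^{\,p}+\sum_{j>i}|x_j|^p\Big)^{-\gamma}.$$

As $i\to\infty$ the right side tends to $r^{p-1-\gamma p}$, while $(Sx)_i\to0$. Thus, for some $i$,

$$\big(S(x+re_i)-Sx\big)(re_i)\ge\tfrac12r^{p-\gamma p}. \tag{19}$$

Finally let $U:X\to\ell_p$ be a bounded linear surjection and put $T=U^*SU$. The vectors $re_i$ have preimages of norm at most $Cr$. So (19) shows that $T$ can be $\alpha$-Hölder at a point only if $\alpha\le p-1-\gamma p$. Since $\gamma p=(p-1)/(64n)$, the theorem is proved. □

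## 3. Consequences.

We first combine the three theorems.

**COROLLARY 1.** *Let $X$ be infinite dimensional and $p$-smooth. If $p<2$, suppose also that $\ell_p$ is a quotient of $X$. Then there are constants $c,C>0$ such that*

$$p-1-\frac Cn\le\alpha_n(X)\le p-1-\frac cn\qquad(n\ge2). \tag{20}$$

*This applies to every infinite dimensional space $L_s(\mu)$, $1<s<\infty$, with $p=\min(s,2)$. In Hilbert space one may take $c=2^{-6}$ and $C=2^{15}$.*

*Proof.* The lower bound is trivial when it is not positive. Otherwise it follows from Theorem 1 and local boundedness. The upper bound follows from Theorem 2 or Theorem 3. An infinite dimensional $L_s(\mu)$ contains a complemented copy of $\ell_s$. □

The leading term in (20) can be identified in every Banach space. For $p=2$, the existence of the convex function used below is part of the results of Wang [15]. The construction is a form of the martingale renorming method of Pisier [12].

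**COROLLARY 2.** *For every Banach space $X$,*

$$\lim_{n\to\infty}\alpha_n(X)=p(X)-1 .$$

*In particular, $X$ is superreflexive if and only if $\alpha_n(X)>0$ for some $n$.*

*Proof.* The sequence is nondecreasing and is unchanged by equivalent renorming. By Theorem 1 its limit is at least $p(X)-1$. For the converse, let $1<p\le2$ and suppose that $X$ has no equivalent $p$-smooth norm. It suffices to find a continuous convex $f$ such that $\partial f$ is nowhere $(p-1)$-Hölder.

Fix $C>0$. Let $g_0=\|\cdot\|$ and

$$g_{k+1}(x)=\sup_h\Big\{\tfrac12g_k(x+h)+\tfrac12g_k(x-h)-C\|h\|^p\Big\}. \tag{21}$$

This is a nondecreasing sequence of finite, even, convex, 1-Lipschitz functions. We claim that $g_k(0)\to\infty$.

If not, the limit $g$ is finite and satisfies $g(x+h)+g(x-h)\le2g(x)+2C\|h\|^p$. The gauge $N$ of the set $\{g\le g(0)+1\}$ is an equivalent norm. By convexity, $N(y)\le g(y)-g(0)$ whenever $N(y)\ge1$. Let $N(x)=1$ and $\ell\in\partial g(x)$, so that $\|\ell\|\le1\le\ell(x)$. If $\ell(h)=0$, then $g(x-h)\ge g(x)$, and hence $N(x+h)\le1+2C\|h\|^p$. Writing a general small $h$ as $tx+h'$ with $\ell(h')=0$, and using homogeneity, we obtain

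$$N(x+h)+N(x-h)\le2+O(\|h\|^p),$$

uniformly in $x$. So $N$ is $p$-smooth, a contradiction. The claim follows.

For each $i\ge1$ take $C=4^i$, and let $f_i$ be a function $g_k$ with $g_k(0)>2i$. If $\|x\|\le i$, then $f_i(x)>g_0(x)$. So there is $j$ with $1\le j\le k$ and $f_i(x)=g_j(x)>g_{j-1}(x)$. A maximizing sequence in the formula (21) for $g_j(x)$ is eventually bounded away from $0$. Since $g_{j-1}\le f_i$, one of its terms $h\ne0$ satisfies

$$f_i(x+h)+f_i(x-h)-2f_i(x)\ge4^i\|h\|^p .$$

Put $f=\sum_i2^{-i}(f_i-f_i(0))$. For every $x$, the quotient

$$\frac{f(x+h)+f(x-h)-2f(x)}{\|h\|^p}$$

is unbounded in $h$. As $f$ is Lipschitz, it is unbounded near $h=0$. Thus $\partial f$ is not $(p-1)$-Hölder at $x$. □

The next corollary shows that the differentiability theorem of [15] depends on cycles of every length.

**COROLLARY 3.** *For a Banach space $X$ and any $n\ge2$ the following are equivalent.*

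(i) *$X$ is finite dimensional.*

(ii) *Every continuous $n$-monotone mapping $T:X\to X^*$ is Gâteaux differentiable at some point.*

(iii) *For every such $T$ there is a point $x$ with*

$$\limsup_{t\downarrow0}\frac{(T(x+th)-Tx)(h)}t<\infty\qquad\text{for all }h\in X. \tag{22}$$

*Proof.* Mignot's theorem [11] shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that $X$ is infinite dimensional. Take $T$ from Theorem 2, of order $\max(n,3)$, and assume that (22) holds at $x$.

Put $\Delta(h)=(T(x+h)-Tx)(h)$. The closed symmetric sets

$$F_j=\{h:\ \Delta(\pm th)\le jt^2\text{ for }0<t\le1\}$$

cover $X$. By Baire's theorem one of them contains a ball $B(h_0,r)$. For $\|h\|=r$ and $0<t\le1$, apply (2) with $u=th/2$ and with each of $v=t(h\pm h_0)$. Adding the two inequalities gives $4\Delta(u)\le2\Delta(u)+2jt^2$. Hence $\Delta(u)\le C\|u\|^2$ for $\|u\|\le r/2$.

Apply (2) again, and take the supremum over $\|v\|=\|u\|$. We obtain $\|T(x+u)-Tx\|\le2C\|u\|$, which contradicts Theorem 2. □

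We return finally to $\varepsilon$-subgradients. Their counterpart for a monotone relation is the enlargement of [6],

$$T^\varepsilon(x)=\{z^*:\ (z^*-y^*)(y-x)\le\varepsilon\ \text{ for all }(y,y^*)\in T\},$$

which contains $\partial_\varepsilon f(x)$ when $T=\partial f$. For the subdifferential of a continuous convex function on Hilbert space, [8] and the corollary below give points where these sets shrink at the rate $\sqrt\varepsilon$. No finite order of monotonicity guarantees that rate.

**COROLLARY 4.** *Let $0<\alpha\le1$. A 3-monotone relation $T$ is $\alpha$-Hölder at $x\in\operatorname{int}\operatorname{dom}T$ if and only if*

$$\operatorname{diam}T^\varepsilon(x)=O\big(\varepsilon^{\alpha/(1+\alpha)}\big)\qquad(\varepsilon\downarrow0).$$

*In an infinite dimensional Hilbert space, for $n\ge3$, let $\beta_n$ be the supremum of those $\beta\in[0,\frac12]$ such that every $n$-monotone relation whose domain has interior satisfies $\operatorname{diam}T^\varepsilon(x)=O(\varepsilon^\beta)$ at some interior point. Then*

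$$\frac12-\frac{2^{14}}n\le\beta_n\le\frac12-\frac{2^{-8}}n .$$

*Proof.* Suppose $T$ is $\alpha$-Hölder at $x$, and let $z^*\in T^\varepsilon(x)$. Testing with $\|y-x\|=r$ gives $\|z^*-x^*\|\le\varepsilon/r+Cr^\alpha$ for small $r$. Take $r=\varepsilon^{1/(1+\alpha)}$.

Conversely, let $x^*\in T(x)$ and $u^*\in T(x+u)$. By (2), both lie in $T^\varepsilon(x)$ for $\varepsilon=\|u^*-x^*\|\,\|u\|$. By local boundedness this $\varepsilon$ is small when $u$ is. Therefore

$$\|u^*-x^*\|\le C\big(\|u^*-x^*\|\,\|u\|\big)^{\alpha/(1+\alpha)},$$

which is the Hölder condition.

The value $\beta=0$ is admissible by local boundedness. It follows that $\beta_n=\alpha_n/(1+\alpha_n)$, and Corollary 1 gives the bounds. □

**REMARKS.** (1) Corollary 1 determines the order of the loss. The constants have not been optimized, and we do not determine the exact value of $\alpha_n(X)$.

(2) For a general space with $1<p(X)<2$, we have not decided whether $\alpha_n(X)<p(X)-1$ for every $n$. Theorem 3 gives this when $\ell_{p(X)}$ is a quotient of $X$.
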